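# Limits of Adaptive Catalyst: Unlimited Block Computation Does Not Accelerate Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization converges at the rate given by the condition number $\kappa$ in the best block-diagonal metric, without knowing that metric. We ask whether an accelerating envelope can keep this adaptivity. Suppose the metric is known only to lie between $L_dI$ and $L_uI$, and put $\chi=\sqrt{L_u/L_d}$. We prove that, up to logarithmic factors in $\kappa$, the optimal number of rounds is $\min\{\kappa,\chi\sqrt\kappa\}\ln(1/\varepsilon)$. The lower bound holds for randomized methods, in polynomial dimension, and for a non-local oracle: a round may reveal the *entire function*, with its derivatives, on the set where one block is frozen and all the others are free. Hence no envelope, with any block inner method, improves substantially on the better of plain alternating minimization and Euclidean Catalyst.

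## 1 Introduction

Catalyst [1] made acceleration a generic operation: a slow method is run on regularized auxiliary problems inside an accelerated proximal loop. Ivanova et al. [2] used the Monteiro–Svaiter loop [3] to wrap methods that are themselves adaptive, including alternating minimization. Given bounds $L_d\le L_f\le L_u$ on the smoothness constant, their envelope is accelerated up to an extra factor of at most $\chi=\sqrt{L_u/L_d}$. For an unknown scalar, such a factor can be avoided; see [4] for a recent parameter-free method.

Alternating minimization adapts to more than a scalar. Its iterates commute with linear changes of variables inside the blocks, so its rate [5, 6] holds in every block-diagonal metric at once. The accelerated variants [2, 7, 8] are analyzed in a Euclidean metric fixed in advance. An envelope that kept the adaptivity of its inner method would need about $\sqrt\kappa$ rounds, where $\kappa$ is the condition number in the best such metric. This is possible for quadratics. Our main result rules it out in general: **when the unknown smoothness parameter is a block-diagonal matrix, the factor $\chi$ cannot be removed, however much work is done inside the blocks.**

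The closest upper bound on adaptation is that of Kunstner et al. [9], who compete with the best diagonal preconditioner without acceleration and with a dimension-dependent loss. Acceleration is known to fail for local oracles in $\ell_\infty$ [10] and for first-order methods under relative smoothness [11, 12]. Woodworth and Srebro [13] obtained lower bounds for proximal oracles. These arguments hide the unexplored part of the function near the points that are queried or returned. They do not cover an inner method that may inspect a whole block. Our construction hides it on an entire subspace, containing all the variables except those of one block.

In Section 2 we define the oracle and prove the lower bound. We borrow the comparison with truncated functions from [13], smoothing by a dual regularizer from [14], and exponents $1+1/\ln M$ from mirror descent [15]. Lemma 1 is the Rademacher–Menshov dyadic argument. In Section 3 we derive consequences for alternating minimization and for convex problems without strong convexity.

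## 2 The Main Scheme

Fix $p\ge2$ and consider
$$\min_{z=(z^1,\dots,z^p)\in(\mathbb R^d)^p} f(z).$$
We write $|\cdot|$ for the Euclidean norm and $f^*$ for the optimal value. Constants $C,C_1,C_2$ and those hidden in $\lesssim$ depend only on $p$.

Let $\mathcal F(\kappa,\chi)$ be the class of differentiable $f$ for which some block-diagonal matrix $D$ with $I\preceq D\preceq\chi^2I$ satisfies
$$\tfrac1{2\kappa}\langle Dh,h\rangle\le f(z+h)-f(z)-\langle\nabla f(z),h\rangle\le\tfrac12\langle Dh,h\rangle\quad\text{for all }z,h. \tag{1}$$
Bounds $L_dI\preceq D\preceq L_uI$ reduce to this case on dividing $f$ by $L_d$. A method knows $\kappa$ and $\chi$, but not $D$. An *$\varepsilon$-solution* is a point with $f(z)-f^*\le\varepsilon(f(0)-f^*)$.

**Assumption 1.** In each round the method chooses a linear subspace $H\subset\mathbb R^d$ of dimension at most $q$ and receives information about $f$ near
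$$Z(H)=\{z:\ z^c\in H\text{ for at least one }c\}.$$
The only restriction is that two functions that coincide on an open set containing $Z(H)$ give the same answer. Computation between rounds is unlimited.

**Remark 1.** One round may return the whole restriction of $f$ to $Z(H)$, with all existing derivatives there. It therefore covers any number of steps of any inner method that keeps one block frozen, with any regularizer. It also covers $q$ parallel gradient or Hessian evaluations, and exact minimization over a linear subspace of dimension $q$.

The upper bounds are classical.

**Theorem 1** ([5, 6, 16]). *For $\varepsilon\le1/2$, an $\varepsilon$-solution on $\mathcal F(\kappa,\chi)$ can be found in $O(\min\{\kappa,\chi\sqrt\kappa\}\ln(1/\varepsilon))$ rounds with $q=1$.*

*Proof.* Minimize alternately over the first block and over the remaining blocks. After the first step, the gradient is supported on the group to be updated next. By (1), the gap is at most $\frac\kappa2\langle D^{-1}\nabla f,\nabla f\rangle$, and the next step gains at least $\frac12\langle D^{-1}\nabla f,\nabla f\rangle$. So the gap contracts by $1-1/\kappa$. For the second bound, apply the fast gradient method; the Euclidean condition number is at most $\chi^2\kappa$. ∎

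**Theorem 2.** *There is $c_p>0$ with the following property. Let $\kappa\ge3$, $\chi\ge1$, $q\ge1$ and $0<\varepsilon\le1/12$, and suppose that*
$$\tilde\kappa:=\frac{\kappa}{\ln\kappa\,\ln(\kappa q)}\ge\frac1{c_p}.$$
*There is a distribution on a finite subset of $\mathcal F(\kappa,\chi)$, with $d$ polynomial in $\kappa$, $q$ and $\ln(1/\varepsilon)$, on which every randomized method that satisfies Assumption 1 and uses*
$$T\le c_p\min\{\tilde\kappa,\ \chi\sqrt{\tilde\kappa}\}\Big(1+\frac{\ln(1/\varepsilon)}{\ln\kappa}\Big)$$
*rounds returns an $\varepsilon$-solution with probability at most $0.01$.*

The idea is to hide a branch in a tree of depth $N$. The objective is a maximum over weighted downward routes, and each step of a route may read any block. If one block is small on the rest of the branch, a route can descend that part at almost no cost. It then never pays to start a route further down, and the function treats the true branch like every other branch, whatever the other blocks are. On the other hand, adding a constant along the branch changes only one step of a route, the one where it leaves the branch. This keeps the condition number small.

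### 2.1 The Hidden Metric

Let $m\le N$ be powers of two with $N\ge8$, and put
$$\lambda=\frac Nm,\quad K=25p,\quad \nu=\frac1{(30pN)^2},\quad \eta=\frac{\nu}{40KN},\quad M=\Big\lceil\frac{1600q}{\eta^2}\Big\rceil,\quad \tau=\frac1{MN\ln M}.$$
Note that $M\ge N^3/\nu$ and $\tau\le\nu$.

Take the $M$-ary tree with levels $1,\dots,N$ and a single root on level 1. Assign to each node $v$ a unit vector $u_v\in\mathbb R^n$ so that different levels are orthogonal and $|\langle u_v,u_{v'}\rangle|\le\tau$ for $v\ne v'$. By Hoeffding's inequality, normalized random sign vectors give such a family with $n=N\lceil4\tau^{-2}N\ln M\rceil$. We fix one. By Gershgorin's theorem,
$$\text{any }\lceil1/\tau\rceil\text{ or fewer of the }u_v\text{ have a Gram matrix of norm at most }2. \tag{2}$$
For $x\in\mathbb R^n$ write $x_v=\langle u_v,x\rangle$.

The only unknown is a branch $b=(v_1,\dots,v_N)$, whose nodes we call *true*. Let $\mathcal I$ be the family of dyadic subintervals of $\{1,\dots,N\}$ of lengths $1,2,4,\dots,m$. Define
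$$\bar x_I=\frac1{|I|}\sum_{j\in I}x_{v_j},\qquad Q(x)=2|x|^2-\sum_{I\in\mathcal I}\bar x_I^2,\qquad \|z\|_b^2=\sum_{c=1}^pQ(z^c).$$
Put $\xi_j=x_{v_j}$, and let $x^\perp$ be the component of $x$ orthogonal to all $u_{v_j}$. Let $\mathrm{Var}_I$ be the variance of $\xi_j$ for $j$ uniform in $I$. Since $\sum_{I\ni j}1/|I|=2-1/m$,
$$Q(x)=\sum_{I}\mathrm{Var}_I+\frac{|\xi|^2}m+2|x^\perp|^2,\qquad \frac{|z|^2}m\le\|z\|_b^2\le2|z|^2. \tag{3}$$

**Lemma 1.** *For every $x$,*
$$\sum_{j<N}(\xi_{j+1}-\xi_j)^2+\max_j\xi_j^2+\frac1m\sum_I|I|\max_{j\in I}\xi_j^2\lesssim\ln(2m)\,Q(x).$$

*Proof.* If $I''$ is a half of $I'$, then $(\bar x_{I''}-\bar x_{I'})^2\le\mathrm{Var}_{I'}$. Telescoping gives, for $j\in I$,
$$(\xi_j-\bar x_I)^2\le\log_2m\sum_{I':\,j\in I'\subseteq I}\mathrm{Var}_{I'}. \tag{4}$$
For each fixed length we have $\sum_I|I|\bar x_I^2\le|\xi|^2$. Together with (4) for $|I|=m$, this bounds the second term. It also bounds the third, because $\sum_{I\supseteq I'}|I|\le2m$.

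For the first term, apply (4) to $j$ and $j+1$ in the smallest interval of $\mathcal I$ containing both. If there is none, use their two intervals of length $m$; the squared differences of the corresponding means sum to at most $4|\xi|^2/m$. An interval $I'$ is used only for the pair at its midpoint and the two pairs at its ends. Summing and using (3) finishes the proof. ∎

### 2.2 The Regularizer

For $\alpha\in(0,1]$ and $\ell\ge1$, consider pairs $(\pi,s)$ with $0\le\pi_e\le s$ and $|\pi|_1\le\ell s$. Set
$$\varphi=s+\frac1{4\ell}\sum_e\frac{\pi_e^{1+\alpha}}{s^{\alpha}},\qquad r_{\alpha,\ell}(\pi,s)=\varphi^2+\Big(2s-\frac{|\pi|_1}\ell\Big)^2,$$
with value $0$ at the origin.

**Lemma 2.** *The function $r=r_{\alpha,\ell}$ is convex, and*
$$2s^2\le r\le6s^2,\qquad \partial_{\pi_e}r\le-\frac{3s}{4\ell},\qquad \partial_sr\le11s.$$
*Along a segment in its domain with direction $(\dot\pi,\dot s)$, at interior points with $s>0$, and with $\rho_e=\pi_e/s$,*
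$$\Big(\sum_e\dot\pi_e\zeta_e\Big)^2\le\frac{6\ell}\alpha\,\ddot r\,\sum_e\rho_e^{1-\alpha}\zeta_e^2\quad\text{for every }\zeta. \tag{5}$$

*Proof.* The function $\varphi$ is convex, being the perspective of a convex function, and $s\le\varphi\le5s/4$. This gives convexity and the bounds on $r$. Differentiation gives $\partial_{\pi_e}r\le\frac{5s}{4\ell}-\frac{2s}\ell$ and $\partial_sr\le\frac52s+8s$.

At an interior point, $\pi_e=0$ implies $\dot\pi_e=0$, so we omit such $e$. Let $V=\sum_e\rho_e^{\alpha-1}(\dot\pi_e-\rho_e\dot s)^2$. Then
$$\ddot\varphi=\frac{\alpha(1+\alpha)V}{4\ell s},\qquad \dot\varphi=\frac\varphi s\dot s+\frac{1+\alpha}{4\ell}\sum_e\rho_e^\alpha(\dot\pi_e-\rho_e\dot s).$$
Since $\sum_e\rho_e^{1+\alpha}\le\ell$, the last sum is at most $\sqrt{\ell V}$ in absolute value. Hence $\dot s^2\le2\dot\varphi^2+V/(2\ell)$, and
$$\sum_e\rho_e^{\alpha-1}\dot\pi_e^2\le2V+2\ell\dot s^2\le3V+4\ell\dot\varphi^2\le\frac{6\ell}\alpha\,(2\dot\varphi^2+2\varphi\ddot\varphi)\le\frac{6\ell}\alpha\ddot r.$$
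The Cauchy–Schwarz inequality gives (5). ∎

### 2.3 The Hard Function

**Cells.** For $I\in\mathcal I$ and a node $v$ on level $\min I$, the *cell* $(I,v)$ consists of its *top* $v$ and the descendants of $v$ on levels in $I$. The *true cell* of $I$ is $g(I)=(I,v_{\min I})$. There is one additional cell $g_0$, the *driver*, which is the whole tree. Let $|g|$ be the number of levels of $g$. Put $\lambda_{g_0}=\lambda$, and $\lambda_g=1$ for other cells.

**Arcs.** Each cell has its own arcs, and each arc $e$ has a score $A_e(z)$ that is affine in $z\in(\mathbb R^n)^p$. For every node $v$ of the cell and every block $c$ there are:

- a *step* to each child $v'$ of $v$ in the cell, with score $K(z^c_{v'}-z^c_v)$;
- an *exit* with score $-Kz^c_v$, if $v$ is on the last level of the cell;
- two *sensors* with scores $\pm z^c_v$, if the cell is not the driver.

The driver has a single sensor, with constant score $24p$. The set $E$ of all arcs satisfies $\ln|E|\lesssim N\ln M$.

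**Routes.** A *route* in $g$ starts at a node of $g$, follows steps down to the last level, takes an exit, and also includes one arbitrary sensor of $g$. It has at most $2|g|$ arcs. Given nonnegative weights on routes, let $\pi_e$ be the total weight using the arc $e$, and let $s_g$ be the total weight in the cell $g$.

Let $\overline{\mathcal W}$ be the closed convex cone of all $w=(\pi,(s_g),S,\omega)$ obtained in this way, where $\omega\in\mathbb R^{1+pn}$ and
$$S\ge|\omega|+\sum_gs_g.$$
Let $\mathcal W_k$ be the subcone that uses only routes starting at the top of their cell or at one of $v_1,\dots,v_k$.

Put $\alpha=1/\ln M$, $\beta=1/\ln|E|$ and $\hat z=(1,z)$. Let $\pi^g$ be the restriction of $\pi$ to the arcs of $g$. Define
$$J(z,w)=\sum_e\pi_eA_e(z)+\nu\big(2\langle\omega,\hat z\rangle-|\omega|^2\big)-\sum_g\frac{r_{\alpha,2|g|}(\pi^g,s_g)}{\lambda_g}-\nu\,r_{\beta,2N}(\pi,S),$$
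$$f_b(z)=2|z|^2+\max_{w\in\mathcal W_N}\Big\{J(z,w)-\sum_{I,c}\big(|\bar z^c_I|-12(s_{g(I)}+\nu S)\big)_+^2\Big\}, \tag{6}$$
$$\bar f(z)=2|z|^2+\max_{w\in\overline{\mathcal W}}J(z,w).$$
The maxima are attained because $r_{\beta,2N}\ge2S^2$. The function $\bar f$ does not depend on $b$, and $\bar f\ge f_b$.

Since $(|t|-t_0)_+^2=\min_{|\sigma|\le t_0}(t-\sigma)^2$, we also have $f_b=\|\cdot\|_b^2+\Phi$, where
$$\Phi(z)=\max\Big\{J(z,w)+\sum_{I,c}(2\sigma_{I,c}\bar z_I^c-\sigma_{I,c}^2):\ w\in\mathcal W_N,\ |\sigma_{I,c}|\le12(s_{g(I)}+\nu S)\Big\}. \tag{7}$$
Thus $\Phi$ is convex and nonnegative.

Let $f_{b,k}$ be defined by (6) with $\mathcal W_k$ in place of $\mathcal W_N$ and with the sum restricted to $\max I<k$. It depends only on $v_1,\dots,v_k$. For $k\le N$, call $z$ *$k$-short* if some block $c$ satisfies
$$|z^c_{v_j}|\le\eta|\hat z|\quad\text{for all }j\ge k.$$
No condition is placed on the other blocks.

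**Lemma 3.** *If $z$ is $k$-short, then $f_b(z)=f_{b,k}(z)$.*

*Proof.* Relax (6) by keeping $\mathcal W_N$ but dropping the penalties with $\max I\ge k$. The relaxed value is at least $f_b(z)$ and at least $f_{b,k}(z)$. It suffices to show that a maximizer $w$ of the relaxed problem lies in $\mathcal W_k$ and makes the dropped penalties vanish. We use three feasible perturbations, none of which increases a retained penalty. Their derivatives are bounded by Lemma 2.

First, add $t\hat z/|\hat z|$ to $\omega$ and $t$ to $S$. The derivative of $J$ at $t=0$ is at least $\nu(2|\hat z|-2S-11S)$. Hence
$$S\ge|\hat z|/7. \tag{8}$$

Second, suppose that a route of positive weight starts at $v_j$, where $j>k$ and $v_j$ is not the top of its cell. Move weight to the route obtained by prepending the step from $v_{j-1}$ to $v_j$ in block $c$. This increases one $\pi_e$ and changes nothing else. The derivative of $J$ is at least
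$$-2K\eta|\hat z|+\frac{3\nu S}{8N}\ge\frac{\nu|\hat z|}N\Big(\frac3{56}-\frac1{20}\Big)>0,$$
which contradicts optimality. So $w\in\mathcal W_k$.

Third, let $\max I\ge k$. In $g(I)$, take the route that starts at $v_{\max I}$, exits in block $c$, and uses the sensor of largest score. That score is at least $\max_{c'}|\bar z_I^{c'}|$. Add weight $t$ to this route and $t$ to $S$. Optimality and (8) give
$$\max_{c'}|\bar z^{c'}_I|\le K\eta|\hat z|+11s_{g(I)}+11\nu S\le12(s_{g(I)}+\nu S).$$
So the dropped penalties vanish. ∎

**Lemma 4.** *Let $a=p^2\lambda$. Then $\bar f(0)\le73a$ and $f_b^*\le a$, while $f_b(z)\ge11a$ at every $k$-short point.*

*Proof.* At $z=0$ only the sensor of the driver has a nonzero score. Therefore $\bar f(0)\le\nu+\max_s(24ps-2s^2/\lambda)\le73a$.

Let every block of $z^\circ$ equal $\sum_ju_{v_j}$. By (3), $\|z^\circ\|_b^2=p\lambda$. All blocks agree, so the steps and the exit of a route starting at $v$ telescope to $-K\langle u_v,\sum_ju_{v_j}\rangle$. The total score of a route allowed in $\mathcal W_N$ is therefore:

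- at most $1-K\le-24p$ in a true cell;
- equal to $24p-K<0$ in the driver;
- at most $(K+1)\tau$ in any other cell, since such a cell has no true node.

The $\sigma$-terms in (7) total at most $24p\sum_Is_{g(I)}+48pN\nu S$. The routes in the true cells cancel the first of these two terms. Thus
$$\Phi(z^\circ)\le\nu(1+pN)+\max_S\big(74pN\nu S-2\nu S^2\big)\le1,$$
and $f_b^*\le p\lambda+1\le a$.

If $z$ is $k$-short, take the driver route that starts at $v_N$ and exits in block $c$. Give it weight $S=p\lambda$, and set $\omega=0$ and $\sigma=0$. Since $\nu\le1/\lambda$ and $p\lambda K\eta\le1/m$,
$$\Phi(z)\ge24a-12a-\frac{1+|z|^2}m.$$
Adding $\|z\|_b^2\ge|z|^2/m$ gives $f_b(z)\ge11a$. ∎

**Lemma 5.** *For every $b$, the functions $f_b-\|\cdot\|_b^2$ and $\bar f-\|\cdot\|_b^2$ are convex. Both $f_b$ and $\bar f$ are $\Lambda$-smooth in $\|\cdot\|_b$, where*
$$\Lambda=C\,\frac{N^2}m\ln M\,\ln(2m).$$

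*Proof.* Convexity follows from (7) and from $2|z|^2-\|z\|_b^2=\sum_{I,c}(\bar z_I^c)^2$.

*Reduction.* Write $y=(w,\sigma)$. The objective in (7) is a linear function of $y$ minus the convex function
$$R(y)=\sum_g r_{\alpha,2|g|}/\lambda_g+\nu r_{\beta,2N}+\nu|\omega|^2+|\sigma|^2.$$
Replacing $z$ by $z+h$ adds to it
$$L_h(y)=\sum_e\pi_e\zeta_e+2\nu\langle\omega,(0,h)\rangle+2\sum_{I,c}\sigma_{I,c}\bar h_I^c,\qquad \zeta_e=A_e(h)-A_e(0).$$
We will show that, at interior points of every feasible segment,
$$L_h(\dot y)^2\le\Lambda_0\|h\|_b^2\,\ddot R,\qquad \Lambda_0\lesssim\lambda N\ln M\ln(2m). \tag{9}$$

Suppose (9) holds. Let $y$ be optimal at $z$, let $y'$ be feasible, and put $t=L_h(y'-y)$. By (9) and optimality, the objective at $(z,y')$ is at most $\Phi(z)-t^2/(2\Lambda_0\|h\|_b^2)$. Maximizing over $y'$ gives
$$0\le\Phi(z+h)-\Phi(z)-L_h(y)\le\tfrac12\Lambda_0\|h\|_b^2,$$
so $\Phi$ is $\Lambda_0$-smooth. The same argument without $\sigma$ applies to $\bar f$, because the proof of (9) does not use where routes start. Finally, $2|z|^2$ is $4m$-smooth by (3).

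*Proof of (9).* As $p$ is fixed, we may assume that $h$ is supported on one block, and we identify it with that block. We have $\ddot R\ge2\nu|\dot\omega|^2+2|\dot\sigma|^2$ and $\sum_I\bar h_I^2\le2|h|^2$. So the last two terms of $L_h(\dot y)$ contribute $\lesssim|h|^2\ddot R\le mQ(h)\ddot R$ to its square.

The numbers $\zeta_e$ depend linearly on the array $(h_v)$. We split this array as $\xi+\xi'+\xi''$. The array $\xi$ keeps the values on true nodes. The array $\xi'$ consists of the $\lceil1/\tau\rceil$ numbers $\langle u_v,h^\perp\rangle$ of largest absolute value, and vanishes on true nodes. By (2), $|\xi'|^2\le2|h^\perp|^2\le Q(h)$, and each omitted number has square at most $2\tau|h|^2$. On a node that is not true, $h-h^\perp$ contributes at most $\tau|h|$. Hence $|\xi''|_\infty\le3\sqrt\tau|h|$. We treat the three arrays separately.

For $\xi''$, apply (5) to $r_{\beta,2N}$. Hölder's inequality gives $\sum_e(\pi_e/S)^{1-\beta}\le|E|^\beta\,2N\lesssim N$. Therefore
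$$\Big(\sum_e\dot\pi_e\zeta_e\Big)^2\lesssim\frac{N^2\tau\ln|E|}{\nu}|h|^2\ddot R\lesssim\frac{|h|^2}N\ddot R\le Q(h)\ddot R.$$

For $\xi$ and $\xi'$, apply (5) in each cell, omitting cells where $s_g$ vanishes on the whole segment. The Cauchy–Schwarz inequality over cells gives
$$\Big(\sum_e\dot\pi_e\zeta_e\Big)^2\lesssim\ddot R\,\ln M\sum_g\lambda_g|g|\,T_g,\qquad T_g=\sum_{e\text{ in }g}\rho_e^{1-\alpha}\zeta_e^2,\quad\rho_e=\frac{\pi_e}{s_g}. \tag{10}$$
We use one observation twice. Suppose a set of at most $M^3$ arcs of $g$ contains at most three arcs of each route. Then $\sum\rho_e\le3$ on this set, so by Hölder's inequality
$$\sum\rho_e^{1-\alpha}\le M^{3\alpha}3^{1-\alpha}\lesssim1. \tag{11}$$

For $\xi'$, apply (11) to the at most $M+3$ arcs whose score involves a given node in the given block. This yields $T_g\lesssim\sum_{v\in g}(\xi'_v)^2$. Each node lies in the driver and in one cell of each length. So the sum in (10) is $\lesssim(\lambda N+2m)Q(h)$.

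For $\xi$, only the driver and the true cells matter. Let $I$ be the set of levels of such a cell. A step between true nodes has $\zeta_e=K(\xi_{j+1}-\xi_j)$ and $\rho_e\le1$. Every other arc with $\zeta_e\ne0$ is a step leaving the branch, an exit from a true node, or a sensor at a true node. There are at most $N(M+2)$ such arcs, and a route uses at most two of them. By (11),
$$T_g\lesssim\sum_{j,j+1\in I}(\xi_{j+1}-\xi_j)^2+\max_{j\in I}\xi_j^2.$$
Lemma 1 now bounds the sum in (10) by $C(\lambda N+m)\ln(2m)Q(h)$. Since $m\le\lambda N$, this proves (9). ∎

### 2.4 Arbitrary Accuracy

To obtain the factor $\ln(1/\varepsilon)$ we nest rescaled copies of $f_b$, so that each copy is invisible until the previous one is solved.

Take branches $b_1,\dots,b_B$ and variables $z=(z_1,\dots,z_B)$ with $z_i\in(\mathbb R^n)^p$. Block $c$ of $z$ is $(z_1^c,\dots,z_B^c)$, so $d=Bn$. Put $\|z\|^2=\sum_i\|z_i\|_{b_i}^2$, $\theta=1/(300+2\Lambda)$ and $a_i=\theta^{i-1}a$. Define
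$$\tilde z_i=\theta^{-(i-1)/2}z_i,\qquad f_i=\theta^{i-1}f_{b_i}(\tilde z_i),\qquad \bar f_i=\theta^{i-1}\bar f(\tilde z_i).$$
This rescaling preserves the constants of Lemma 5. Let
$$P_i=\sum_{j<i}\Big(\frac{f_j+f_j^*}2+2a_j\Big)+f_i+2\sum_{j>i}\bar f_j,$$
$$\delta_i=P_{i+1}-P_i=2a_i-\tfrac12(f_i-f_i^*)-(2\bar f_{i+1}-f_{i+1}).$$
Let $\psi$ vanish on $(-\infty,-1]$ and satisfy $\psi''(t)=(1-|t|)_+$. Then $\psi(t)\ge t_+$ everywhere, and $\psi(t)=t$ for $t\ge1$. Set
$$G_B=0,\qquad G_i=a_i\,\psi\Big(\frac{\delta_i+G_{i+1}}{a_i}\Big),\qquad F=P_1+G_1.$$

**Lemma 6.** *The function $F$ is $1$-strongly convex and $C_1\Lambda$-smooth in $\|\cdot\|$. Suppose $\tilde z_i$ is $k$-short for $b_i$. Then $F(z)$ is determined by $z$, the branches $b_1,\dots,b_{i-1}$ and the first $k$ nodes of $b_i$. Moreover,*
$$F(z)-F^*>\tfrac1{12}\theta^{B-1}(F(0)-F^*).$$

*Proof.* Since $\delta_i\le2a_i$, induction gives $0\le G_i\le3a_i$. Also $F\ge P_i\ge0$ for all $i$. We use two standard facts about a nonnegative $\Lambda$-smooth function $\phi$:
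$$\langle\nabla\phi(z),h\rangle^2\le2\Lambda\phi(z)\|h\|^2,\qquad \phi(z)\le2\phi(0)+\Lambda\|z\|^2. \tag{12}$$

*Curvature.* Each $P_i$ is $1$-strongly convex and $2\Lambda$-smooth. Restrict all functions to a line with direction $h$. Their derivatives are locally Lipschitz. By the chain rule, almost everywhere $\ddot F$ equals a convex combination of the $\ddot P_i$ plus a term between $0$ and
$$\sum_{i\in\mathcal A}\frac{(\dot\delta_i+\dot G_{i+1})^2}{a_i},\qquad \mathcal A=\{i<B:\ \delta_i+G_{i+1}\ge-a_i\}. \tag{13}$$
For $i\in\mathcal A$ we have $\delta_i\ge-2a_i$. Hence $f_i-f_i^*\le8a_i$ and $f_{i+1}\le\bar f_{i+1}\le4a_i$. By (12),
$$|\dot\delta_i|\lesssim\sqrt{\Lambda a_i}\,\big(\|h_i\|_{b_i}+\|h_{i+1}\|_{b_{i+1}}\big).$$
We have $\dot G_j=0$ for $j\notin\mathcal A$, and $|\dot G_j|\le|\dot\delta_j|+|\dot G_{j+1}|$ for $j\in\mathcal A$. Therefore, for $i\in\mathcal A$,
$$\frac{|\dot\delta_i+\dot G_{i+1}|}{\sqrt{a_i}}\lesssim\sqrt\Lambda\sum_{i\le j<B}\theta^{(j-i)/2}\big(\|h_j\|_{b_j}+\|h_{j+1}\|_{b_{j+1}}\big).$$
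Young's convolution inequality bounds (13) by $C\Lambda\|h\|^2$.

*Information.* If $\tilde z_i$ is $k$-short, Lemma 4 gives $f_i-f_i^*\ge10a_i$. For $i<B$ this implies $\delta_i+G_{i+1}\le-a_i$. So $G_i=0$ in all cases. Then $F(z)$ involves only $\bar f$, the values $f_1,\dots,f_i$ and the numbers $f_1^*,\dots,f_{i-1}^*$. Lemma 3 replaces $f_i$ by its truncation.

*Gap.* The minimizer $z_b^*$ of $f_b$ satisfies $\|z_b^*\|_b^2\le f_b^*\le a$. By (12), $2\theta\bar f(z_b^*)\le a$. At the point that minimizes every $f_j$, we thus have $\delta_j\ge a_j$ for all $j<B$, so $F=P_B$ there. This gives $F^*\le\sum_j(f_j^*+2a_j)$. At our point $z$,
$$F(z)\ge P_i\ge\sum_{j<i}(f_j^*+2a_j)+f_i^*+10a_i.$$
Hence $F(z)-F^*\ge8a_i-3\sum_{j>i}a_j\ge7a_B$. Finally,
$$F(0)-F^*\le73a_1+146\sum_{j>1}a_j+3a_1\le77a_1. \qquad ∎$$

### 2.5 Proof of Theorem 2

**Parameters.** Put $\kappa'=\tilde\kappa/C_2$ with $C_2$ large. Let $m$ be the largest power of two not exceeding $\min\{\chi^2,\kappa'\}$. Let $N$ be the largest power of two not exceeding $\sqrt{m\kappa'}$. For small $c_p$ these are well defined, and
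$$\max\{m,8\}\le N\le\kappa,\qquad \frac{N^2}m\le\kappa',\qquad N\ge\tfrac13\min\{\kappa',\chi\sqrt{\kappa'}\}.$$
Since $\ln M\lesssim\ln(\kappa q)$, we can choose $C_2$ so that $2C_1\Lambda\le\kappa$. Take
$$B=1+\Big\lfloor\frac{\ln(1/(12\varepsilon))}{\ln(1/\theta)}\Big\rfloor.$$
Then $\theta^{B-1}\ge12\varepsilon$ and $B\gtrsim1+\ln(1/\varepsilon)/\ln\kappa$. For small $c_p$, the bound on $T$ implies $T+1\le B(N-1)/2$. The dimension $d=Bn$ is polynomial, as claimed.

The matrix $\Gamma$ of the form $\|\cdot\|^2$ is block diagonal, with spectrum in $[1/m,2]$. Let $D$ be $m$ times the matrix obtained from $\Gamma$ by lowering all eigenvalues above 1 to 1. Then $I\preceq D\preceq\chi^2I$ and $D\preceq m\Gamma\preceq2D$. By Lemma 6, the function $\frac m{2C_1\Lambda}F$ belongs to $\mathcal F(\kappa,\chi)$. The multiplier does not depend on the branches, so we work with $F$.

**One round.** Choose the branches independently and uniformly. This amounts to $B(N-1)$ independent choices of a child, which we order by stage $i$ and then by level. Fix the random seed of the method.

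Given a query $H$, let $H_i\subset\mathbb R^n$ be its projection onto stage $i$. Let $\Pi_i$ be the orthogonal projector onto $H_i$. Call a node $v$ *heavy* in stage $i$ if $|\Pi_iu_v|>\eta/2$. By (2), the sum of $|\Pi_iu_v|^2$ over any $\lceil8q/\eta^2\rceil$ nodes is at most $2q$. So each stage has fewer than $8q/\eta^2\le M/200$ heavy nodes.

Call a chosen child *light* if neither it nor any of its descendants is heavy. After each query, uncover the next choices one at a time, until a light one appears. Suppose it is the node $v_k$ of stage $i$. Consider any $z$ that has a block $c$ with
$$\operatorname{dist}(z^c,H)<\tfrac\eta2\,\theta^{(B-1)/2}.$$
Such points form an open set containing $Z(H)$. For each of them and each $j\ge k$,
$$|\langle u_{v_j},\tilde z_i^c\rangle|\le\tfrac\eta2|\tilde z_i^c|+\tfrac\eta2\le\eta\,|(1,\tilde z_i)|.$$
So $\tilde z_i$ is $k$-short. By Lemma 6 and Assumption 1, the answer is determined by the choices uncovered so far. The next query is therefore independent of the remaining choices.

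**All rounds.** Treat the output as query number $T+1$, with $H$ spanned by its first block. If all $T+1$ queries receive a light choice, Lemma 6 shows that the output is not an $\varepsilon$-solution.

Otherwise all choices have been uncovered, and at least $B(N-1)/2$ of them were not light. Conditionally on the past, each uncovered choice fails to be light with probability at most $1/200$. By Markov's inequality, this case has probability at most $1/100$. Averaging over the seed completes the proof. ∎

## 3 Applications

In this section $p=2$ and $q$ is fixed.

### 3.1 Alternating Minimization

For $\chi\ge\sqrt\kappa$, Theorem 2 shows that plain alternating minimization is optimal up to a factor $O(\ln^3\kappa)$. For constant $\varepsilon$ the factor is $O(\ln^2\kappa)$.

The result also applies to problems that are well scaled in the Euclidean norm. Call a method *block-invariant* if, for every invertible block-diagonal matrix $U$, its output on $f\circ U$ is distributed as $U^{-1}$ times its output on $f$. Alternating minimization has this property.

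**Corollary 1.** *For large $\kappa$ and $\varepsilon\le1/12$, a block-invariant method satisfying Assumption 1 needs $\Omega(\kappa\ln(1/\varepsilon)/\ln^3\kappa)$ rounds to succeed with probability $1/2$ on every function in $\mathcal F(\kappa,1)$.*

*Proof.* If $f\in\mathcal F(\kappa,\sqrt\kappa)$ with matrix $D$, then $f\circ D^{-1/2}\in\mathcal F(\kappa,1)$. The method has the same distribution of errors on both functions. Apply Theorem 2. ∎

### 3.2 Convex Problems

The setting of [2] does not assume strong convexity. Let $f$ be convex and satisfy the upper bound in (1). Let $R$ be the radius of $\{f\le f(0)\}$ about a minimizer, measured in the norm of $D$. After $T$ rounds, alternating minimization has error $O(R^2/T)$ [6], and the fast gradient method has error $O(\chi^2R^2/T^2)$ [16].

**Corollary 2.** *For every $T\ge2$, $\chi\ge1$ and every $T$-round method, there is such a function, in dimension polynomial in $T$, on which the error is*
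$$\Omega\Big(\frac{R^2}{\ln^2T}\min\Big\{\frac1T,\frac{\chi^2}{T^2}\Big\}\Big)$$
*with probability at least $0.99$.*

*Proof.* Apply Theorem 2 with $\varepsilon=1/12$ and $\kappa=C'\max\{T,T^2/\chi^2\}\ln^2T$, where $C'$ is a large constant. By (1), $R^2\le2\kappa(f(0)-f^*)$. So the error is at least $R^2/(24\kappa)$. ∎

### 3.3 Theoretical Guarantees

The table gives the number of rounds per digit of accuracy.

| Setting | Upper bound | Lower bound, up to logarithms in $\kappa$ |
|---|---|---|
| Known metric ($\chi=1$) | $\sqrt\kappa$ | $\sqrt\kappa$ |
| $1<\chi<\sqrt\kappa$ | $\chi\sqrt\kappa$, Euclidean acceleration | $\chi\sqrt\kappa$ |
| $\chi\ge\sqrt\kappa$ | $\kappa$, alternating minimization | $\kappa$ |

The hard functions cannot be quadratic. For a quadratic, one round reveals the diagonal blocks of the Hessian. Preconditioning by them gives condition number at most $2\kappa$, so $O(\sqrt\kappa)$ rounds per digit suffice for every $\chi$.

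## Conclusion

We determined, up to logarithmic factors, the cost of not knowing the block metric for methods that work on a fixed number of blocks. Adaptivity and acceleration trade off as $\min\{\kappa,\chi\sqrt\kappa\}$, even when each round reveals the objective completely with one block frozen. The logarithmic gap remains open. The proof needs blocks of large polynomial dimension, so it makes no claim about coordinate descent with scalar blocks.
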